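# MI-Ascent: A Mutual Information Sensor Placement Algorithm that Beats One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information between observed and unobserved locations is a standard criterion for placing sensors in a Gaussian process. It is symmetric and submodular but not monotone. The best guarantee known to us that holds for every covariance and budget is $0.432$, and no efficient algorithm can exceed $1/2$ for all symmetric submodular objectives given by an oracle. We propose MI-Ascent, a randomized polynomial-time algorithm with ratio strictly above $1/2$ for every Gaussian covariance and every budget. The margin is a tiny absolute constant in general. When at least half of the locations may be used, the ratio is $0.583$. Our analysis also gives ratio $1/2-\varepsilon$ for every symmetric submodular function under any matroid constraint, which is optimal in the oracle model.

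## 1 Introduction

Monitoring a spatial field often begins by choosing a few locations at which to measure it. Caselton and Zidek (1984) proposed choosing the locations that are most informative about the remaining ones. Krause, Singh and Guestrin (2008) made this a standard criterion for experimental design with Gaussian processes, and showed that optimizing it exactly is NP-hard.

Let $X\sim\mathcal N(0,K)$ be indexed by a set $V$ of $n$ locations, and write $K_S$ for a principal submatrix of $K$. For a budget $k\ge1$, the problem is
$$
\mathrm{OPT}=\max_{|S|\le k}f(S),\qquad f(S)=I(X_S;X_{V\setminus S})=\frac12\log\frac{\det K_S\,\det K_{V\setminus S}}{\det K}. \tag{1}
$$

The familiar $1-1/e$ analysis of greedy placement requires approximate monotonicity and loses an additive term. For a general covariance, monotonicity fails: a new sensor also removes a location from the prediction target. The available worst-case guarantees therefore come from symmetric submodular maximization. They give $0.432$ for every budget (Feldman, 2017) and $1/2$ without a budget. Exceeding $1/2$ on that class takes exponentially many queries (Feige, Mirrokni and Vondrák, 2011).

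This leaves two questions. Does a budget lower the attainable ratio below $1/2$? Is $1/2$ also a barrier for Gaussian mutual information? The answer to both is no. We make three contributions.

- We give a $(1/2+c)$-approximation for (1), for every $K$ and $k$, where $c>0$ is absolute.
- We give a $0.583$-approximation when $k\ge n/2$.
- We give a $(1/2-\varepsilon)$-approximation for symmetric submodular maximization under any matroid constraint. This closes the gap between $0.432$ and $1/2$.

## 2 Related Works

For symmetric submodular functions under a matroid constraint, Lee et al. (2010) obtained ratio $1/3-\varepsilon$. Feldman (2017) improved it to $(1-e^{-2})/2\approx0.432$ by adapting measured continuous greedy (Feldman, Naor and Schwartz, 2011). His cardinality bound increases with $k/n$ and reaches $1/2$ at $k=n/2$. Recent work on (1), such as Jakkala, O'Kane and Akella (2026), speeds up evaluation of the objective and relies on the greedy guarantee.

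Another line of work maximizes determinants within factors exponential in the solution size (Nikolov, 2015; Anari and Oveis Gharan, 2017; Sun and Vondrák, 2026). After taking logarithms, these bounds have additive error $O(k)$. They give no ratio when the information per sensor is small. Ohsaka (2022) studies multiplicative hardness for a single log-determinant.

We borrow several ideas. Averaging gradients along a path comes from non-oblivious local search (Filmus and Ward, 2014). Passing linear upper bounds to an online learner follows Pedramfar and Aggarwal (2024). Scaling a determinant to prescribe marginals is the capacity method, as in Anari and Oveis Gharan (2017). The comparison between negatively dependent and independent sampling is due to Christofides and Vaggelatou (2004); see also Qiu and Singla (2022).

## 3 Proposed Method

A set function is *symmetric* if $f(S)=f(V\setminus S)$. It is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. Its multilinear extension is $F(x)=\mathbb E f(R)$, where $R$ contains each $i$ independently with probability $x_i$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

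The algorithm maintains a point of $\mathcal P=\{x\in[0,1]^V:\sum_ix_i\le k\}$. At each iteration it records three fractional placements and computes a direction. If all three placements are poor, the direction points towards an optimal solution.

**The direction.** For $x\in[0,1]^V$ and $r\in[0,1]$, define
$$
y_i(r)=\begin{cases}
1-\left(1+\frac{8r+4r^2}{7}\right)^{-x_i},&x_i\le1/8,\\[3pt]
\dfrac{x_ir}{1-x_i+x_ir},&1/8<x_i\le1/2,\\[6pt]
1/2,&x_i>1/2.
\end{cases}
$$
If $x_i>1/2$, set $w_i(x)=0$. Otherwise set
$$
w_i(x)=\int_0^1\Big[(1+r)(1-y_i(r))+\tfrac12\lambda_iy_i'(r)\Big]\,\partial_iF(y(r))\,dr, \tag{2}
$$
where $\lambda_i=1$ for $x_i\le1/3$, and $\lambda_i=(1-2x_i)/x_i$ for $1/3<x_i\le1/2$.

Fix $t=10^{-4}$ and $p=1/2-10^{-9}$. Write
$$
A_\theta=\{i:x_i>\theta\},\qquad A=A_p,\qquad B=V\setminus A,\qquad v=x\wedge1_B.
$$
We use the three vectors
$$
w^1=w(x),\qquad w^2=w(1_A+v),\qquad w^3_i=1_B(i)\,\partial_iF(v).
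$$

**The subroutine Split.** Its input is a covariance matrix $K$, and it has no budget.

1. Find a positive diagonal $\Lambda$ such that, for $L=\Lambda K\Lambda$, the determinantal process $\Pr[Y=S]=\det L_S/\det(I+L)$ contains each location with probability $1/2$.
2. Draw $Y$ from this process.
3. Put $N=(L-I)(L+I)^{-1}$. Run the Goemans–Williamson Max-Cut algorithm with weights $N_{ij}^2$.
4. Keep the bipartition with the larger mutual information, and return its smaller side.

**The placements.**

- Let $z^1=x\wedge\frac12 1_V$.
- Let $U\subseteq A$, with $|U|\le k$, maximize $\sum_{i\in U}\partial_iF((\frac12+t)1_A)$. Put $z^2=2p\,[(\frac12-t)1_A+2t1_U]$.
- Let $A'$ minimize $f(A_\theta)$ over $\theta\in[0.45,p]$. Put $z^3=0.9\cdot1_S$, where $S=\mathrm{Split}(K_{A'})$.

All three belong to $\mathcal P$, because $|A|\le k/p$ and $|A'|\le k/0.45$.

> **Algorithm 1: MI-Ascent**
>
> **Input:** $K$, the budget $k$, and the number of iterations $T$.
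>
> 1. Set $x^{(1)}=0$ and $M=\max_if(\{i\})$. If $M=0$, return $\emptyset$.
> 2. For $\tau=1,\dots,T$:
>    - Record $z^1,z^2,z^3$ at $x^{(\tau)}$.
>    - Compute $d^{(\tau)}=\alpha_1w^1+\alpha_2w^2+\alpha_3w^3$, with the constants of Lemma 4.5.
>    - Let $x^{(\tau+1)}$ be the Euclidean projection of $x^{(\tau)}+d^{(\tau)}/(M\sqrt T)$ onto $\mathcal P$.
> 3. Apply pipage rounding to the recorded point with the largest value of $F$.

The *oracle version* uses only $z^1$ and $d^{(\tau)}=w^1$. It allows $\mathcal P$ to be any matroid polytope. Elements belonging to no feasible set are held at zero and omitted from the definition of $M$.

## 4 Theoretical Analysis

We consider two input models. In both, $O$ is an optimal feasible set and $\mathrm{OPT}=f(O)$. Complete proofs are in Appendix A.

**Assumption 4.1.** The function $f$ is symmetric and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle.

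**Assumption 4.2.** The function $f$ is given by (1), for a rational positive definite matrix $K$.

The second model is a special case of the first, since $S\mapsto\log\det K_S$ is submodular. The first lemma bounds $f$ on all sets by a single affine function.

**Lemma 4.3.** *Under Assumption 4.1, let $x\in[0,1]^V$ and $Z=F(\frac121_A+v)-F(\frac121_A)$. Then $Z\ge0$, $w(x)\ge0$, and every $S\subseteq V$ satisfies*
$$
f(S)\le2F(x\wedge\tfrac121_V)-\frac{(1-2p)^2}{32}\,Z+\langle w(x),1_S-x\rangle .
$$

**Proof sketch for Lemma 4.3.** Concavity gives $f(S)\le(1+r)F(y\vee1_S)-rF(q\vee1_S)$, where $q=(1+r)y/r$. The usual analysis of a non-monotone function discards the last term. Symmetry lets us bound $F(q\vee1_S)$ below by an affine function of $S$. The amount recovered is enough to reach the factor $2$, one coordinate at a time.

The next lemma is the only place where we use the Gaussian form of the distribution.

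**Lemma 4.4.** *Under Assumption 4.2, Split runs in polynomial time and returns $S$ with $|S|\le n/2$ and $\mathbb Ef(S)\ge0.583\max_{S'\subseteq V}f(S')$.*

We then transfer this gain to an arbitrary budget.

**Lemma 4.5.** *There are absolute constants $\alpha_1,\alpha_2,\alpha_3\ge0$ with the following property. Under Assumption 4.2, let $x\in\mathcal P$ and $\beta\ge\max\{F(z^1),F(z^2),\mathbb EF(z^3)\}$. Then*
$$
\mathrm{OPT}\le(2-10^{-27})\beta+\langle\alpha_1w^1+\alpha_2w^2+\alpha_3w^3,\,1_O-x\rangle .
$$

**Proof sketch for Lemma 4.5.** Suppose that the direction makes no progress and $z^1$ has value close to $\mathrm{OPT}/2$. Then $Z$ is small, so nearly all the value comes from sampling $A$ with probability $1/2$. If $z^2$ gives no improvement, a set $A'$ of size at most $k/0.45$ is nearly independent of the other locations and carries nearly all the optimal value. The smaller side of any bipartition of $A'$ almost meets the budget, so Split applies.

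**Theorem 4.6.** *The following guarantees hold in randomized polynomial time.*

1. *Under Assumption 4.2, for every $k$, MI-Ascent returns $S$ with $|S|\le k$ and $\mathbb Ef(S)\ge(\frac12+c)\,\mathrm{OPT}$, where $c=10^{-28}$.*
2. *Under Assumption 4.2, for $k\ge n/2$, Split has ratio $0.583$.*
3. *Under Assumption 4.1, for every matroid constraint and $\varepsilon>0$, the oracle version has ratio $\frac12-\varepsilon$. Its running time is polynomial in $n$ and $1/\varepsilon$.*

**Remark 4.7.** Part 3 is optimal. For every fixed $\varepsilon>0$, ratio $1/2+\varepsilon$ requires $e^{\Omega(n)}$ value queries under Assumption 4.1, even without a constraint (Feige, Mirrokni and Vondrák, 2011). Part 1 therefore separates Gaussian mutual information from general symmetric submodular objectives.

**Remark 4.8.** Part 3 also holds under the constraint $|S|=k$. By symmetry we may assume $k\le n/2$. Before rounding, increase $z^1$ within $[0,1/2]^V$ until its coordinates sum to $k$. By (P3) below, this does not decrease $F$.

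## 5 Conclusion

The ratio $1/2$ for symmetric submodular maximization survives any matroid constraint, and Gaussian mutual information admits a strictly better ratio under every cardinality budget. The constant $c$ establishes this separation but is far too small to matter in practice. We have not optimized it, and the exact approximation threshold for (1) remains open.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 4.3

We first collect five consequences of Assumption 4.1.

**(P1)** Submodularity applied to $S$ and $V\setminus T$ gives
$$
f(S)+f(T)\ge f(S\setminus T)+f(T\setminus S).
$$
Hence $f\ge0$ and $f(S\triangle T)\le f(S)+f(T)$.

**(P2)** Each $\partial_iF$ is nonincreasing in every coordinate. Hence $F$ is concave along nonnegative directions, and $F(u)+F(u')\ge F(u\vee u')+F(u\wedge u')$. In particular, $F(su)\ge sF(u)$ for $s\in[0,1]$.

**(P3)** Symmetry gives $F(1_V-u)=F(u)$, so $\nabla F(\frac121_V)=0$. By (P2), $\nabla F\ge0$ on $[0,1/2]^V$.

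**(P4)** If $0\le m\le u\le1_V-m$, then $F(u)\ge F(m)$. Indeed, with $u'=1_V-u$,
$$
2F(u)=F(u)+F(u')\ge F(u\vee u')+F(u\wedge u')=2F(u\wedge u')\ge2F(m).
$$

**(P5)** We have $F(u)\ge\int_0^1f(\{i:u_i>\theta\})\,d\theta$. The right side is a convex extension of $f$ (Lovász, 1983), so this is Jensen's inequality.

**Lemma A.1.1.** *For any $C\subseteq V$, the function*
$$
g_C(T)=F(\tfrac121_C+1_T)-F(\tfrac121_C),\qquad T\subseteq V\setminus C,
$$
*is symmetric and submodular on $V\setminus C$ and vanishes at $\emptyset$. Every $S\subseteq V$ satisfies*
$$
f(S)\le2F(\tfrac121_C)+g_C(S\setminus C).
$$

*Proof.* Averaging preserves submodularity, and symmetry follows from (P3). Let $R$ be a uniform subset of $C$. Then $R\triangle S$ is the union of a uniform subset of $C$ with $S\setminus C$. Take expectations in $f(S)\le f(R)+f(R\triangle S)$. ∎

*Proof of Lemma 4.3.* Apply Lemma A.1.1 with $C=\{i:x_i>1/2\}$. Replacing $f$ by $g_C$ changes neither $Z$ nor the coordinates of $w(x)$ outside $C$. It therefore suffices to treat $x\in[0,1/2]^V$.

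**The paths.** Each $y_i$ is nondecreasing and starts at zero. Differentiation gives
$$
x_i(1+r)(1-y_i)=\ell_i\,y_i',\qquad
\ell_i(r)=\begin{cases}\frac78+r+\frac{r^2}2,&x_i\le\frac18,\\(1+r)(1-x_i+x_ir),&x_i>\frac18.\end{cases} \tag{3}
$$
We have $y_i(1)\le x_i$. This is an equality if $x_i>1/8$, and otherwise follows from $19/7<e$. By (P3), $w(x)\ge0$ and $Z\ge0$.

For $r>0$, put $q_i=(1+r)y_i(r)/r$. We claim that
$$
x_i\le q_i\le1-\lambda_ix_i. \tag{4}
$$
If $x_i>1/8$, then $q_i$ lies between $x_i/(1-x_i)$ and $2x_i$, while $\lambda_ix_i\le1-2x_i$.

If $x_i\le1/8$, then $\frac78(1+r)\le\ell_i\le\frac78(1+r)^3$ and $\frac78\le1-y_i\le1$. By (3),
$$
\frac{x_i}{(1+r)^2}\le y_i'\le\frac{8x_i}7 .
$$
Integration gives $x_i\le q_i\le16x_i/7\le1-x_i$. This proves (4).

**The affine bound.** Define
$$
h_i(r)=\int_0^ry_i'(s)\,\partial_iF(y(s))\,ds,\qquad \bar h_i=h_i(1).
$$
Then $0\le h_i(r)\le\bar h_i$ and $\sum_ih_i(r)=F(y(r))$.

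Fix $S$. We have $y(r)\vee1_S=[1_S+r(q\vee1_S)]/(1+r)$ and $q\vee1_S\ge1_S$. Hence (P2) gives
$$
f(S)\le(1+r)F(y(r)\vee1_S)-rF(q\vee1_S). \tag{5}
$$
It also gives
$$
F(y(r)\vee1_S)\le\sum_ih_i(r)+\sum_{i\in S}(1-y_i(r))\,\partial_iF(y(r)). \tag{6}
$$

To bound the last term in (5), let $m_i(s)=\lambda_iy_i(s)$ for $i\notin S$, and $m_i(s)=0$ for $i\in S$. By (4), $m(1)\le q\vee1_S\le1_V-m(1)$. Since $m(s)\le y(s)$, (P4) and (P2) imply
$$
F(q\vee1_S)\ge F(m(1))=\int_0^1\sum_{i\notin S}\lambda_iy_i'(s)\,\partial_iF(m(s))\,ds\ge\sum_{i\notin S}\lambda_i\bar h_i. \tag{7}
$$

Substitute (6) and (7) into (5), and integrate over $r\in[0,1]$. The resulting bound is affine in $1_S$, with slope (2). Using (3) to evaluate it at $x$, we obtain
$$
f(S)\le\sum_i\kappa_i+\langle w(x),1_S-x\rangle,
$$
where
$$
\begin{aligned}
\kappa_i&=\int_0^1\big[(1+r)h_i+\ell_ih_i'\big]dr-\tfrac12(1-x_i)\lambda_i\bar h_i\\
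&=\big[\ell_i(1)-\tfrac12(1-x_i)\lambda_i\big]\bar h_i+\int_0^1(1+r-\ell_i')\,h_i\,dr .
\end{aligned}
$$

**Bounding $\kappa_i$.** If $x_i\le1/8$, the last integral vanishes, so
$$
\kappa_i\le\left(\tfrac{19}8-\tfrac7{16}\right)\bar h_i=\left(2-\tfrac1{16}\right)\bar h_i.
$$
Otherwise $\ell_i(1)=2$ and $1+r-\ell_i'=(1-2x_i)r\ge0$. Thus
$$
\kappa_i\le\Big[2+\frac{1-2x_i}2-\frac{(1-x_i)\lambda_i}2\Big]\bar h_i
=\Big[2-\frac12\min\Big\{x_i,\frac{(1-2x_i)^2}{x_i}\Big\}\Big]\bar h_i .
$$
In both cases, $\kappa_i\le[2-(1-2x_i)^2/16]\,\bar h_i$. Since $\sum_i\bar h_i=F(y(1))\le F(x)$,
$$
\sum_i\kappa_i\le2F(x)-\frac{(1-2p)^2}{16}\sum_{i\in B}\bar h_i .
$$

Finally, raising the coordinates of $y(r)$ in $A$ to $1/2$ can only lower the gradient. Also $y(1)\ge x/2$ by (4). By (P2) and (P3),
$$
\begin{aligned}
\sum_{i\in B}\bar h_i&\ge F\big(\tfrac121_A+(y(1)\wedge1_B)\big)-F(\tfrac121_A)\\
&\ge F(\tfrac121_A+\tfrac12v)-F(\tfrac121_A)\ge Z/2 .\qquad∎
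\end{aligned}
$$

### A.2 Proof of Lemma 4.4

Diagonal scaling does not change (1), so we may use $L$ in place of $K$. The matrix $N$ is symmetric with $\|N\|<1$. Let $D_S$ be diagonal, with entries $1$ on $S$ and $-1$ elsewhere. The identity
$$
(I+D_SN)(I+L)=(I+D_S)L+I-D_S
$$
shows that
$$
\psi(S):=\log\det(I+D_SN)=\log\frac{2^n\det L_S}{\det(I+L)}=\log\big(2^n\Pr[Y=S]\big).
$$
In particular, $\psi$ is submodular. With $H=-\log\det(I-N^2)$, we have
$$
2f(S)=\psi(S)+\psi(V\setminus S)+H=\log\det\big(I-(D_SN)^2\big)+H. \tag{8}
$$

**Lemma A.2.1.** *Let $\mathrm{cut}(S)=\sum_{i\in S,\,j\notin S}N_{ij}^2$. Then*
$$
4\,\mathrm{cut}(S)\le2f(S)\le H+2\,\mathrm{cut}(S).
$$

*Proof.* Expanding the logarithms in (8) gives
$$
2f(S)=\sum_{j\ge1}\frac{\operatorname{tr}N^{2j}-\operatorname{tr}(D_SN)^{2j}}{j}.
$$
The matrices $D_SN$ and $N$ have the same singular values. Weyl's inequality gives $\sum_\omega|\omega|^{2j}\le\operatorname{tr}N^{2j}$, where $\omega$ ranges over the eigenvalues of $D_SN$. Thus every term of the series is nonnegative. The first term is $4\,\mathrm{cut}(S)$.

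For the upper bound, put $b=\operatorname{Im}\omega$. Since $|b|\le|\omega|<1$,
$$
|1-\omega^2|^2=(1-|\omega|^2)^2+4b^2\le(1+b^2)^2 .
$$
Therefore
$$
\log\det\big(I-(D_SN)^2\big)\le\sum_\omega(\operatorname{Im}\omega)^2\le\Big\|\frac{D_SN-ND_S}2\Big\|_F^2=2\,\mathrm{cut}(S).
$$
For the second inequality, triangularize $D_SN$ unitarily. The diagonal of its skew-Hermitian part then consists of the numbers $\mathrm i\operatorname{Im}\omega$. ∎

**Lemma A.2.2.** *Let $f^*=\max_Sf(S)$. If all marginals of $Y$ equal $1/2$, then $\mathbb Ef(Y)\ge(H+f^*)/4$.*

*Proof.* A determinantal process with a symmetric kernel is negatively associated (Lyons, 2003). In particular, $1_Y(i)$ has nonnegative covariance with every nonincreasing function of the other indicators.

For a submodular function, the marginal value of $i$ is such a nonincreasing function. Replacing $1_Y(i)$ by an independent copy therefore cannot increase the expectation. Replace the indicators one at a time, conditioning on those already replaced. Applied to $S\mapsto\psi(V\setminus S)$, this gives, for a uniform set $R$,
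$$
\mathbb E\psi(V\setminus Y)\ge\mathbb E\psi(V\setminus R)=\mathbb Ef(R)-H/2 .
$$
Next, $\mathbb E\psi(Y)\ge0$, since it is the relative entropy of $Y$ with respect to $R$. Lemma A.1.1 with $C=V$ gives $\mathbb Ef(R)\ge f^*/2$. Substitute these bounds into (8). ∎

*Proof of Lemma 4.4.* Let $\nu$ be the expected value of the output. For nonnegative weights, the algorithm of Goemans and Williamson (1995) returns a cut of expected weight at least $0.878$ times the maximum. Lemma A.2.1 then gives $\max_S\mathrm{cut}(S)\le\nu/1.756$. Lemma A.2.2 gives $H\le4\nu-f^*$. Hence
$$
2f^*\le H+2\max_S\mathrm{cut}(S)\le4\nu-f^*+\nu/0.878,
$$
so $\nu\ge0.5837f^*$.

It remains to compute the scaling. Write $\Lambda=\operatorname{diag}(e^{u_i/2})$ and consider
$$
\Phi(u)=\log\det(I+\Lambda K\Lambda)-\tfrac12\sum_iu_i=\log\sum_S\det K_S\,e^{\langle u,\,1_S-\frac121_V\rangle}.
$$
This function is convex, its Hessian is at most $nI$, and $\partial_i\Phi=\Pr[i\in Y]-1/2$. Moreover,
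$$
\Phi(u)\ge\min_S\log\det K_S+\tfrac12\|u\|_1 .
$$
A minimizer therefore exists within a radius polynomial in the input length. The ellipsoid method finds a rational $\Lambda$ whose marginals are within $\delta$ of $1/2$, in time polynomial in the input length and $\log(1/\delta)$.

With these marginals, the product law in Lemma A.2.2 is within total variation $n\delta$ of uniform. The range of $\psi$ is polynomially bounded. Also, $f^*$ is either zero or at least $2^{-\mathrm{poly}}$, because $e^{2f^*}$ is a rational number of polynomial length. A polynomial value of $\log(1/\delta)$ thus preserves the ratio $0.583$. Finally, $Y$ can be sampled in polynomial time (Kulesza and Taskar, 2012). ∎

### A.3 Proof of Lemma 4.5

Write $s\preceq s'$ if $s\le s'+\langle d,1_O-x\rangle$, where $d$ is a combination of $w^1,w^2,w^3$ with absolute nonnegative coefficients. Such relations can be added and multiplied by absolute positive constants.

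Let $g=g_A$, and let $G(u)=F(\frac121_A+u)-F(\frac121_A)$ be its multilinear extension, for $u$ supported on $B$. Thus $Z=G(v)$. Set
$$
P=O\cap A,\qquad P'=A\setminus O,\qquad Q=O\setminus A,\qquad a=F(\tfrac121_A),
$$
$$
\Gamma=2Z+\langle w^2,1_O-x\rangle,\qquad \rho=2a+\Gamma-\mathrm{OPT},\qquad \Pi=\beta/p-\mathrm{OPT}.
$$
Apply Lemma 4.3 to $g$ at $v$. Since $w^2\ge0$,
$$
0\le g(Q')\le\Gamma\qquad\text{for all }Q'\subseteq Q. \tag{9}
$$
Also $\beta\ge F(z^1)\ge F(p1_A)\ge2pa$. Consequently,
$$
\Gamma\preceq2Z,\qquad\rho\preceq\Pi+2Z. \tag{10}
$$

**Step 1: errors controlled by $\rho$.** For $u$ supported on $B$, concavity along $1_P$ and $1_{P'}$ gives
$$
4F(\tfrac121_A+u)\ge F(u)+F(1_P+u)+F(1_{P'}+u)+F(1_A+u). \tag{11}
$$
Define
$$
\eta=a-\tfrac14\big[f(P)+f(P')+f(A)\big],\qquad\sigma=f(P')+f(A\cup Q)-f(O).
$$
We have $\eta\ge0$ by (11) at $u=0$, and $\sigma\ge0$ by (P1). Property (P1) also gives
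$$
f(P)+f(Q)\ge f(O),\qquad f(A)+f(P'\cup Q)\ge f(O).
$$
Add the identity $4a=4\eta+f(P)+f(P')+f(A)$ to (11) at $u=1_Q$. This yields $8a+4g(Q)\ge4f(O)+4\eta+\sigma$. By (9),
$$
0\le4\eta+\sigma\le4\rho. \tag{12}
$$

Next put $\mu(u)=F(u)+F(1_A+u)-f(A)$. Averaging (P1) gives both $\mu(u)\ge0$ and $F(1_P+u)+F(1_{P'}+u)\ge f(P)+f(P')$. Thus (11) implies
$$
0\le\mu(u)\le4G(u)+4\eta. \tag{13}
$$

**Step 2: the level sets of $x$.** Let $\Delta=f(P)-f(P')$ and $J=\int_0^pf(A_\theta)\,d\theta$. Use concavity, then $\mu\ge0$, then the lattice inequality in (P2):
$$
\begin{aligned}
2F(v)+\langle w^3,1_O-x\rangle&\ge F(v\vee1_Q)+F(v\wedge1_Q)\\
&\ge2f(A)-F\big(1_A+(v\vee1_Q)\big)-F\big(1_A+(v\wedge1_Q)\big)\\
&\ge2f(A)-F(1_A+v)-f(A\cup Q).
\end{aligned}
$$
Rearranging gives $F(1_A+v)\preceq f(A\cup Q)+2\mu(v)$. By (P5), $F(1_A+v)\ge J+\frac12f(A)$.

On the other hand, $f(P)\ge f(O)-f(Q)$ and the definition of $\sigma$ give
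$$
\Delta\ge f(A\cup Q)-f(Q)-\sigma=2f(A\cup Q)-f(A)-\mu(1_Q)-\sigma .
$$
Combining these relations with (9), (12) and (13),
$$
2J\preceq\Delta+4\mu(v)+\mu(1_Q)+\sigma\le\Delta+16Z+4\Gamma+20\rho. \tag{14}
$$

**Step 3: the placement $z^2$.** Let $\phi(s,s')=F(s1_P+s'1_{P'})$. Its bilinear interpolant on $[0,1]^2$ is
$$
b(s,s')=sf(P)+s'f(P')-ss'W,\qquad W=f(P)+f(P')-f(A)\in[0,4a].
$$
The difference $\phi-b$ is separately concave and vanishes at the corners, so it is nonnegative. It equals $\eta$ at the center. A nonnegative concave function on $[0,1]$ is at most twice its midpoint value. Hence $0\le\phi-b\le4\eta$ throughout the square.

Put $s_\pm=\frac12\pm t$ and $u=s_-1_A+2t1_U$. Since $u\le s_+1_A$ and $|P|\le k$, property (P2) and the choice of $U$ give
$$
F(u)\ge\phi(s_-,s_-)+2t\,\partial_1\phi(s_+,s_+).
$$
By concavity,
$$
\partial_1\phi(s_+,s_+)\ge\frac{\phi(1,s_+)-\phi(s_+,s_+)}{s_-}\ge f(P)-s_+W-\frac{4\eta}{s_-}.
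$$
Now $s_-^2+2ts_+=\frac14+3t^2$ and $8t/s_-\le2$. Therefore
$$
F(u)\ge b(\tfrac12,\tfrac12)+t\Delta-3t^2W-2\eta\ge(1-12t^2)a+t\Delta-3\eta .
$$
We have $\beta\ge F(z^2)\ge2pF(u)$. Since $\rho\ge0$, we also have $a\ge(\mathrm{OPT}-\Gamma)/2$. It follows that
$$
t\Delta\le\tfrac12\Pi+6t^2\,\mathrm{OPT}+\tfrac12\Gamma+3\rho. \tag{15}
$$

**Step 4: the placement $z^3$.** Since $p-0.45\ge1/25$, the choice of $A'$ gives $f(A')\le25J$. For $S\subseteq A'$, the chain rule for mutual information gives
$$
I(X_S;X_{A'\setminus S})\le f(S)\le I(X_S;X_{A'\setminus S})+f(A').
$$
By Lemma 4.4 and (P2), $\beta\ge0.9\cdot0.583\cdot I(X_{O\cap A'};X_{A'\setminus O})$. Thus
$$
f(O\cap A')\le1.92\beta+f(A').
$$
Let $Q'=O\setminus A'$. Since $A\subseteq A'$, we have $Q'\subseteq Q$, and submodularity gives
$$
\mu(1_{Q'})\ge f(Q')+f(A'\cup Q')-f(A')\ge f(Q')-f(A').
$$
Using (9), (12) and (13),
$$
\mathrm{OPT}\le f(O\cap A')+f(Q')\le1.92\beta+50J+4\Gamma+4\rho. \tag{16}
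$$

**Step 5: combining the bounds.** Substituting (14) into (16) gives
$$
\mathrm{OPT}\preceq1.92\beta+25\Delta+400Z+104\Gamma+504\rho .
$$
Apply (15) with $t=10^{-4}$, and then (10):
$$
0.985\,\mathrm{OPT}\preceq1.92\beta+C_1\Pi+C_2Z,\qquad C_1=875504,\quad C_2=1751616 .
$$
Our choice of $p$ ensures that $C_1(1/p-2)\le0.01$. With $C_3=C_1+0.985$, we obtain
$$
C_3\,\mathrm{OPT}\preceq(2C_3-0.04)\beta+C_2Z .
$$
Let $C_4=32C_2/(1-2p)^2$. Lemma 4.3, applied to $S=O$, gives
$$
C_4\,\mathrm{OPT}\preceq2C_4\beta-C_2Z .
$$
Add the last two relations and divide by $C_3+C_4<2\cdot10^{25}$. This gives $\mathrm{OPT}\preceq(2-10^{-27})\beta$. The accumulated coefficients of $w^1,w^2,w^3$ define $\alpha_1,\alpha_2,\alpha_3$. ∎

### A.4 Proof of Theorem 4.6

Part 2 is Lemma 4.4. For parts 1 and 3, note that $M\le\mathrm{OPT}\le nM$, so we may assume $M>0$. By symmetry and submodularity, $|\partial_iF|\le f(\{i\})$. The bracket in (2) is at most $3$. Hence every coordinate of $d^{(\tau)}$ that the algorithm uses is $O(M)$.

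Projected gradient ascent with step size $\zeta$ satisfies, for any sequence of directions,
$$
\sum_{\tau=1}^T\langle d^{(\tau)},1_O-x^{(\tau)}\rangle\le\frac{\|1_O-x^{(1)}\|^2}{2\zeta}+\frac\zeta2\sum_{\tau=1}^T\|d^{(\tau)}\|^2
$$
(Zinkevich, 2003). For $\zeta=1/(M\sqrt T)$, the right side is $O(nM\sqrt T)$. Given $\delta>0$, a suitable $T=O(n^2/\delta^2)$ makes the average inner product at most $\delta\,\mathrm{OPT}$.

Let $z$ be the best recorded point. For the oracle version, averaging Lemma 4.3 over the iterations gives
$$
F(z)\ge\frac{1-\delta}2\,\mathrm{OPT}.
$$
For MI-Ascent, averaging Lemma 4.5 gives
$$
\mathbb EF(z)\ge\frac{1-\delta}{2-10^{-27}}\,\mathrm{OPT}.
$$
For any submodular $f$ and any $z$ in a matroid polytope, randomized pipage rounding returns an independent set $S$ with $\mathbb Ef(S)\ge F(z)$ (Calinescu et al., 2011; Vondrák, 2013, for non-monotone $f$).

It remains to replace exact values by estimates. Sample $r$ uniformly in (2), and sample the random sets defining $F$ and $\partial_iF$. These samples are bounded by $O(nM)$. Polynomially many of them therefore estimate all required values and coordinates within $\delta M/n$, with probability at least $1-\delta$.

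On this event, each inner product changes by $O(\delta M)$. The set $U$ maximizes its linear objective within $2\delta M$, so Step 3 remains valid after increasing $\beta$ by $O(\delta M)$. Selecting $z$ by estimated value loses another $O(\delta M)$. The total loss in expectation, including the failure event, is $O(\delta)\,\mathrm{OPT}$.

Under Assumption 4.2, the values of $f$ are logarithms of rational numbers and can be computed to the required precision in polynomial time. There are at most $n+1$ level sets to compare when choosing $A'$. Projection onto a matroid polytope also takes polynomial time.

Taking $\delta$ to be a sufficiently small multiple of $\varepsilon$ proves part 3. Since $1/(2-10^{-27})\ge\frac12+2.5\cdot10^{-28}$, a sufficiently small absolute $\delta$ proves part 1. ∎
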